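# The Minimax Rate of RIS-Assisted Over-the-Air Federated Learning with Imperfect Downlink Channel Inversion under Gaussian Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (OTA-FL), a user that inverts an imperfectly estimated downlink channel trains from a randomly rescaled copy of the global model. Existing bounds charge a non-vanishing error for this misalignment. We determine its worst-case cost as the number of rounds $T$ grows, for smooth non-convex losses with bounded gradients, Gaussian fading and estimation errors, and a noisy uplink of limited gain. At least two users invert their estimates, run local SGD and upload model differences. The server, the reconfigurable intelligent surface (RIS) phases and the numbers of local steps are unrestricted. For a fixed RIS and a downlink SNR growing faster than $\ln^2T$, we attain squared gradient norm $(\pi+o(1))\arccos(1-\nu)L\Delta/\ln T$. Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\nu$ the normalized channel estimation error. We prove a lower bound of the same order at every downlink SNR. Its constant also matches as the failure probability and the smallest user weight tend to zero. Misalignment therefore need not cause an error floor, but it makes the required number of rounds exponential.

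## I. Introduction

Federated learning trains a shared model through repeated exchanges between a parameter server (PS) and its users. In analog implementations, the PS broadcasts the model uncoded and the channel adds up the users' updates. The effect of additive downlink noise is analyzed in [2]–[4].

Imperfect channel state information (CSI) distorts the downlink differently. A user with channel $h$ and estimate $\hat h$ recovers $(h/\hat h)\mathbf w$ in place of $\mathbf w$, so the error grows with the model. Mao and Yener [1] study this effect in an RIS-assisted system with non-convex losses. With learning rate $\eta$, their bound contains the term $2\Delta/(\eta T)$. It also contains a downlink estimation term, which their Corollary 1 bounds by at least $4CL^2G^2(\eta T)^2$ when the uplink is aligned. Here $C$ measures the CSI error and $G$ bounds the gradients. The two terms sum to at least $3(4CL^2G^2\Delta^2)^{1/3}$ for every $\eta$ and $T$.

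Reference [5] gives an upper bound for strongly convex losses with bounded downlink CSI errors, and it also retains a term that grows with the model norm. Gradient descent with relative errors in its iterates is analyzed in [6], and an example in [7] shows that it can converge to the wrong point. These works concern particular update rules. We know of no lower bound for downlink misalignment that holds for every server.

In this work, we keep the user protocol of [1] and optimize everything else. Under Gaussian fading and the uplink and SNR conditions of Section IV, the optimal squared gradient norm has order $L\Delta/\Omega$, where $\Omega$ is given explicitly in (4). For a fixed RIS, reaching gradient norm $\epsilon$ takes

$$\exp\Big((\pi+o(1))\arccos(1-\nu)\,L\Delta/\epsilon^2\Big)$$

rounds. At failure probability $p$, the exponent cannot be reduced below $(1-2p)^2(1-\alpha_{\min})$ times this value, where $\alpha_{\min}$ is the smallest user weight. With an exact downlink, SGD needs only $O(\epsilon^{-4})$ rounds [8]. We also determine what a large RIS gains.

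Misalignment is a multiplicative form of what statisticians call Berkson error, and we borrow several ideas. Logarithmic rates are classical in Gaussian deconvolution [9], and Mellin transforms are the standard tool for multiplicative errors [10]. Adaptive threshold search under additive uniform Berkson error is solved in [11]. Our triangular wave and band-limited kernel are the extremal objects of Bohr's inequality [12], [13]. The new ingredients are a loss that stays hidden under any number of local steps, a descent method that matches it, and the exact role of fading and the RIS.

## II. System Model

### A. Federated Learning Model

There are $m\ge2$ users with known positive weights $\alpha_i$ that sum to one. The objective is $F=\sum_i\alpha_iF_i$ on $\mathbb R^d$. In round $t$, user $i$ starts from $\mathbf w^i_{t,0}$ and runs $\tau_t^i\ge1$ SGD steps on $F_i$ with learning rate $\eta_t^i\in(0,1/L]$. Its normalized update is

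$$\mathbf x_t^i=\frac{\mathbf w^i_{t,0}-\mathbf w^i_{t,\tau_t^i}}{\eta_t^i\tau_t^i}.$$

After $T$ rounds, the PS outputs a model $\bar{\mathbf w}$, which is judged by $\|\nabla F(\bar{\mathbf w})\|^2$. A randomly selected iterate is allowed, so time-averaged guarantees are covered. We do not use the minimum over iterates, since an unrestricted PS could make it small by sweeping a grid without learning which point is good.

### B. RIS-Assisted Communication Model

*1) Downlink.* The RIS has $N$ elements with unit-modulus coefficients $\theta_{t,n}$. Index $0$ denotes the direct link, with $\theta_{t,0}=1$. The channel of user $i$ and its estimate are

$$h_t^i=\sum_{n=0}^Nb_n\theta_{t,n}(\hat g^i_{t,n}+e^i_{t,n}),\qquad \hat h_t^i=\sum_{n=0}^Nb_n\theta_{t,n}\hat g^i_{t,n},$$

where $b_n\ge0$ and $\sum_nb_n^2=1$. The estimates $\hat g^i_{t,n}\sim\mathcal{CN}(0,1-\nu)$ and the errors $e^i_{t,n}\sim\mathcal{CN}(0,\nu)$ are all independent, and $0<\nu<1$. This describes a known PS–RIS link and Rayleigh user links. It is more specific than the model of [1], in which both hops are estimated.

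The PS transmits $\beta_t\mathbf w_t$ subject to $\mathbb E\|\beta_t\mathbf w_t\|^2\le P$. The receiver noise is $\mathcal{CN}(0,\sigma_d^2\mathbf I)$, and the downlink SNR is $\gamma=P/(d\sigma_d^2)\in(0,\infty]$. Each user divides its signal by $\beta_t\hat h_t^i$, as in [1], and keeps the real part:

$$\mathbf w^i_{t,0}=\rho_t^i\mathbf w_t+\boldsymbol\zeta_t^i.$$

A user with $\hat h_t^i=0$ stays silent. Put $Q_t^i=|\hat h_t^i|^2/\nu$. Given the estimates and the PS's decisions, the two distortions are independent, with

$$\rho_t^i\sim\mathcal N\Big(1,\frac1{2Q_t^i}\Big),\qquad \boldsymbol\zeta_t^i\sim\mathcal N\Big(0,\frac{\sigma_d^2}{2\beta_t^2|\hat h_t^i|^2}\mathbf I\Big).\tag{1}$$

*2) Uplink.* The PS receives

$$\mathbf y_t=\sum_ia_t^i\mathbf x_t^i+\mathbf z_t,\qquad \mathbf z_t\sim\mathcal{CN}(0,\sigma_u^2\mathbf I),\quad\sigma_u>0.$$

The gain $a_t^i$ includes fading, power control and uplink misalignment. Given the PS's information and decisions and the earlier gains, its law does not depend on the losses. Under the same conditioning, the gains are independent of the current downlink errors, gradient samples and noises.

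*3) Schemes.* A *scheme* chooses $\mathbf w_t$, $\beta_t$, the RIS phases, $\eta_t^i$, $\tau_t^i$, the uplink power control and the output. Each choice may be any randomized function of the past received signals and all channel estimates so far, including the current ones.

### C. Asymptotic Regime

We let $T\to\infty$. The quantities $N$, $(b_n)$ and $\gamma$ may depend on $T$, subject to $\ln(N+1)=o(\ln T)$. All other parameters are fixed. From now on, $C$ and $O(\cdot)$ denote bounds that may depend on the fixed parameters and on a slack parameter $\delta$. We write $\mathrm j=\sqrt{-1}$.

Co-phasing maximizes $Q_t^i$, and the maximum is distributed as

$$Q=c_\nu\Big(\sum_nb_n\sqrt{E_n}\Big)^2,\qquad c_\nu=\frac{1-\nu}{\nu},\tag{2}$$

where the $E_n$ are independent unit exponentials. Comparison with fixed phases and the Cauchy–Schwarz inequality give the stochastic ordering

$$c_\nu E_0\preceq Q\preceq c_\nu\sum_nE_n.\tag{3}$$

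With $\psi(\vartheta)=\sec\vartheta-1$, define

$$\Omega=\min_{0<\vartheta<\pi/2}\frac{\ln T+\ln\mathbb E\,e^{\psi(\vartheta)Q}}{\vartheta},\qquad \mathcal E_T=\frac{\pi L\Delta}{\Omega}.\tag{4}$$

By (3), the expectation is finite exactly when $\vartheta<\vartheta_\nu:=\arccos(1-\nu)$, and it diverges as $\vartheta\uparrow\vartheta_\nu$. Hence the minimum is attained, and

$$\ln T/\vartheta_\nu\le\Omega=O(N+\ln T)=T^{o(1)}.$$

## III. Joint Communication and Learning Design

Multiplication by $\rho$ is a convolution in the logarithm of the model's scale. Our design undoes this convolution up to a frequency just below $\Omega$. The constants $L$, $\Delta$ and $\bar a$ are those of the assumptions in Section IV. Fix $\delta\in(0,1/2)$ and set

$$\omega=(1-\delta)^2\Omega,\quad \kappa=\frac{(1+2\delta)\pi L}{2\omega},\quad \epsilon=\sqrt{2\kappa\Delta},\quad R=\frac\epsilon\kappa,\quad k_0=\lceil\omega^2\rceil.$$

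The lemmas in this section are proved in the Appendix.

### A. Phase Design

The PS serves one user at a time and co-phases the RIS with that user's downlink estimates. It transmits only when $Q_t^i\ge q_0$. The threshold $q_0$ balances the cost of waiting against the cost of deconvolution. These costs are measured by

$$I(q)=-\ln\Pr(Q\ge q),\qquad J(q,\xi)=\sup_{0\le\vartheta<\pi/2}\{\xi\vartheta-q\psi(\vartheta)\}.$$

**Lemma 1.** *For large $T$, there is $q_0\ge\sqrt{\ln T}$ with $I(q_0)+J(q_0,\omega)\le(1-\delta/2)\ln T$.*

### B. Downlink Transmission

Let $\bar{\mathbf w}_k$ be the current iterate, with $\|\bar{\mathbf w}_k\|\le R$. The PS draws a uniform sign $S$ and an independent $U$ with density $\varpi(u)\propto(e^{-u}+e^{4u})^{-1}$. It sets

$$\mathbf w_t=Se^U\bar{\mathbf w}_k,\qquad \beta_t=\frac{\beta}{|\hat h_t^i|},\qquad\beta^2=\frac{P}{R^2\,\mathbb Ee^{2U}}.\tag{5}$$

For large $T$ we have $|\hat h_t^i|^2\ge\nu q_0\ge1$, so the power constraint holds. The noise $\boldsymbol\zeta$ in (1) has the same law in every active round, with $\mathbb E\|\boldsymbol\zeta\|^2=O(R^2/\gamma)$.

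### C. Uplink Transmission

The user takes one local step and uploads the result. The PS reweights the received signal using the next two lemmas.

**Lemma 2.** *There is a real Schwartz function $K_0$ with $\int K_0=1$, with Fourier transform supported in $[-1,1]$, and with*

$$\int\Big|\mathbf 1_{s>0}-\int_{-\infty}^sK_0\Big|\,ds\le(1+\delta)\frac\pi2.$$

**Lemma 3.** *For $\rho\sim\mathcal N(1,1/(2q))$, let $M_\pm(z)=\mathbb E[\rho^z;\rho>0]\pm\mathbb E[|\rho|^z;\rho<0]$. For all sufficiently large $q$, all $y\in[-1/2,2]$ and all real $\xi$,*

$$|M_\pm(y+\mathrm j\xi)|\ge\frac{e^{-J(q,|\xi|)/2}}{4(1+|\xi|)}.$$

Put $K(u)=c_\omega\,\omega K_0(\omega u)e^{-u^2/2}$, where $c_\omega\to1$ makes $\int K=1$. The transform $\tilde K(z)=\int K(u)e^{zu}du$ is a Gaussian convolved with a bounded function supported in $[-\omega,\omega]$. On the strip of Lemma 3, it therefore satisfies

$$|\tilde K(y+\mathrm j\xi)|\le Ce^{-(|\xi|-\omega)_+^2/2}.\tag{6}$$

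Take $q=Q_t^i$. The ratios $\tilde K/M_\pm$ are analytic in the strip and have Gaussian decay. They are thus the two-sided Laplace transforms of real integrable functions $W_\pm$. The PS records

$$\frac{W_+(U)+SW_-(U)}{\bar a\,\varpi(U)\Pr(Q\ge q_0)}\operatorname{Re}\mathbf y_t\tag{7}$$

in an active round, and zero otherwise.

> **Algorithm 1: RIS-Assisted OTA-FL with Scale Deconvolution**
>
> Set $\bar{\mathbf w}_0=\mathbf 0$. For $k=0,\dots,k_0-1$:
> 1. Give each user $\lfloor T/(mk_0)\rfloor$ rounds, using (5), and average that user's records (7).
> 2. Let $\mathbf d_k$ be the $\alpha$-weighted sum of these averages.
> 3. If $\|\mathbf d_k\|\le\epsilon(1-k/k_0+3\delta)$, stop and output $\bar{\mathbf w}_k$.
> 4. Otherwise set $\bar{\mathbf w}_{k+1}=\bar{\mathbf w}_k-(R/k_0)\,\mathbf d_k/\|\mathbf d_k\|$.
>
> If the loop finishes, output $\bar{\mathbf w}_{k_0}$.

## IV. Convergence Analysis

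An *instance* is a collection of losses and stochastic gradients that satisfies the first two assumptions below.

**Assumption 1** (Smoothness and Gap). Every $\nabla F_i$ is $L$-Lipschitz, and $F(\mathbf 0)-\inf F\le\Delta$.

**Assumption 2** (Stochastic Gradients). The stochastic gradients are unbiased and have second moment at most $G^2$.

**Assumption 3** (Limited Uplink Gain). For some $A_T=o(\ln T)$, we have $\max_{t,i}|a_t^i|\le A_T$ with probability $1-o(1)$, uniformly over instances.

**Assumption 4** (Usable Uplink). For any RIS phases, the PS can silence all users but one. That user's gain is then an independent draw from a fixed law with finite second moment and known $\bar a=\mathbb E\operatorname{Re}a>0$.

Both uplink assumptions hold when $N$ is fixed, the uplink is an independent channel of the Gaussian form above, and transmit factors are at most $\sqrt{P_u}/G$ for a fixed power budget $P_u$. In that case $A_T=O(\sqrt{\ln T})$, and cancelling the estimated phase gives $\bar a>0$. For growing $N$, Assumption 3 limits how much array gain is turned into uplink receive SNR.

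**Theorem 1** (Lower Bound). *In the model of Section II, let Assumption 3 hold and fix $p\in(0,1/2)$. For every scheme and every downlink SNR,*

$$\sup_{\rm instances}\Pr\Big(\|\nabla F(\bar{\mathbf w})\|^2\ge(1-2p)^2(1-\alpha_{\min})\mathcal E_T\Big)\ge p-o(1),$$

$$\sup_{\rm instances}\mathbb E\|\nabla F(\bar{\mathbf w})\|^2\ge\Big(\frac14-o(1)\Big)(1-\alpha_{\min})\mathcal E_T.$$

*The hard instances have exact gradients and depend on one coordinate.*

**Theorem 2** (Convergence Rate). *In the model of Section II, let Assumption 4 hold and let $\gamma/\Omega^2\to\infty$. If $\delta\to0$ sufficiently slowly, Algorithm 1 satisfies*

$$\|\nabla F(\bar{\mathbf w})\|^2\le(1+o(1))\mathcal E_T$$

*both with probability $1-o(1)$ and in expectation, uniformly over instances.*

Thus $\pi$ in (4) is the smallest constant that is valid for all user weights and confidence levels. The next result makes the role of the RIS explicit. Let $N_e=(\sum_nb_n)^2$, which equals $N$ for equally strong elements and a blocked direct link.

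**Corollary 1.**

*(a) If $N=o(\ln T)$, then $\mathcal E_T\sim\pi\arccos(1-\nu)\,L\Delta/\ln T$.*

*(b) If $N_e/\ln T\to\infty$, then $\mathcal E_T\sim L\Delta\sqrt{\dfrac{2\pi\nu}{(1-\nu)N_e\ln T}}$.*

*(c) If each round's phases are independent of that round's downlink estimates, Theorem 1 holds with the value in (a), whatever $N$ is.*

*Proof.* For (a), (3) gives $\Omega\le(\ln T+O(N+1))/\vartheta$ for each fixed $\vartheta<\vartheta_\nu$. Hence $\Omega\sim\ln T/\vartheta_\nu$.

For (b), put $\bar Q=(\mathbb E\sqrt Q)^2=\pi c_\nu N_e/4$. Jensen's inequality and $\psi(\vartheta)\ge\vartheta^2/2$ give $\Omega\ge\sqrt{2\bar Q\ln T}$. By Gaussian concentration, $D=\sqrt Q-\sqrt{\bar Q}$ is sub-Gaussian uniformly in $N$. Also $Q\le(1+\delta)\bar Q+(1+1/\delta)D^2$. Take $\vartheta=\sqrt{2\ln T/\bar Q}\to0$ in (4) and then let $\delta\to0$. This gives $\Omega\sim\sqrt{2\bar Q\ln T}$.

For (c), each $Q_t^i$ has the law of $c_\nu E_0$. The proof of Theorem 1 uses the phases only through $\mathbb Ee^{\psi(\vartheta)Q_t^i}$, so it applies as for $N=0$. ∎

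Part (c) covers phases computed from uplink estimates, as in [1], when the two directions fade independently. Note also that $\arccos(1-\nu)\sim\sqrt{2\nu}$ as $\nu\to0$. The optimal squared gradient norm therefore scales with the standard deviation of the CSI error, not its variance.

### A. Proof of Theorem 1

*1) The instance.* One user pulls the model away from the origin. The others add a ripple of unknown phase whose wavelength grows with the distance travelled.

Let $\alpha_1=\alpha_{\min}$ and fix $\delta>0$. In this subsection, set

$$\omega=(1+\delta)\Omega,\qquad H=\frac{2\pi}\omega,\qquad r=\frac{e^H-1}4,\qquad\kappa=\frac{(1-\alpha_1)Lre^{-H}}{1+\delta},$$

$$\epsilon=\sqrt{2\kappa\Delta},\qquad R=\frac\epsilon\kappa,\qquad X=\frac R\delta,\qquad\ell(z)=\frac L{1+z/X}.$$

Then

$$\epsilon^2\sim(1+\delta)^{-2}(1-\alpha_1)\mathcal E_T,\qquad rLX=O(\epsilon).\tag{8}$$

All losses vanish at the origin and depend only on the first coordinate $x$. User 1 has

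$$F_1'(x)=-\frac\epsilon{\alpha_1}\min\{1,(1-x/R)_+\}.$$

Every other user has the loss $f_\phi$, where $\phi\in[0,1)$ is hidden. We set $f_\phi=0$ for $x\le0$. Partition $(0,\infty)$ into the cells $[z,e^Hz)$ with $z=e^{(k+\phi)H}$, $k\in\mathbb Z$. On each cell, write $x=z(1+2r+rs)$ with $s\in[-2,2)$, and set

$$f_\phi'(x)=-rz\ell(z)\Lambda(s),\qquad\Lambda(s)=\operatorname{sgn}(s)\min\{|s|,2-|s|\}.$$

The derivative $f_\phi'$ is $L$-Lipschitz and bounded by $rLX$. The function $f_\phi$ is nonnegative and vanishes at the cell boundaries. Hence $F(0)-\inf F\le\epsilon R/2=\Delta$. Since $\epsilon,\kappa\to0$, Assumptions 1 and 2 hold for large $T$.

*2) One round reveals almost nothing.* Let $\varphi$ be the standard normal density.

**Lemma 4.** *Start $\tau\ge1$ gradient steps on $f_\phi$, with $0<\eta\le1/L$, from $x_0\sim\mathcal N(\mu,\sigma^2)$, where $\mu^2\le2q\sigma^2$. For real $a$, let $p_\phi$ be the density of $a(x_0-x_\tau)/(\eta\tau)$ plus independent $\mathcal N(0,1)$ noise. Put $\bar p=\int_0^1p_\phi\,d\phi$ and $B=|a|rLX$, and let $\vartheta$ attain the minimum in (4). For large $T$,*

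$$\chi^2(p_\phi\,\|\,\bar p)\le C\omega^2e^{q\psi(\vartheta)-\omega\vartheta+6B^2},$$

*uniformly in $\phi,\mu,\sigma,q,a,\eta$ and $\tau$.*

*Proof.* If $\sigma=0$, then $x_0=0$ and the claim is trivial. Assume $\sigma>0$.

A gradient step stays in its cell and maps $s$ to $s+\lambda\Lambda(s)$, where $\lambda=\eta\ell(z)\in(0,1)$. Let $s_\lambda(t)$, $t\in\mathbb R$, linearly interpolate the following values at the integers:

$$s_\lambda(k)=(1+\lambda)^k\quad(k\le0),\qquad s_\lambda(k)=2-(1-\lambda)^k\quad(k\ge0).$$

The step maps each of these nodes to the next and is affine between them. Thus $\tau$ steps map $\pm s_\lambda(t)$ to $\pm s_\lambda(t+\tau)$. Let $\varphi_{\mu,\sigma}$ be the density of $x_0$. Changing variables in each half-cell gives

$$p_\phi(y)=\Pr(x_0\le0)\varphi(y)+\sum_{k\in\mathbb Z}\Psi_y((k+\phi)H),\tag{9}$$

where, with $z=e^u$ and $\lambda=\eta\ell(z)$,

$$\Psi_y(u)=\sum_\pm\int_{\mathbb R}\varphi_{\mu,\sigma}\big(z(1+2r\pm rs_\lambda(t))\big)\,\varphi\Big(y\pm arz\frac{s_\lambda(t+\tau)-s_\lambda(t)}{\eta\tau}\Big)\,rz\,s_\lambda'(t)\,dt.$$

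We continue $\Psi_y$ to the strip $|\operatorname{Im}u|\le v$, where $\vartheta'=\vartheta-2/\omega$ and $v=\vartheta'/2-8r$. Here $v<\pi/4$. Since $\omega\vartheta\ge\ln T$, we also have $\omega v=\omega\vartheta/2-O(1)\ge1$. We bound the three factors of the integrand in turn.

*The Jacobian.* In the strip, $|\arg\lambda|\le\pi/4$ and $\operatorname{Re}(1/\lambda)\ge1$, so $|\lambda|^2\le\operatorname{Re}\lambda$. It follows that $|1+\lambda|\ge1+\operatorname{Re}\lambda$ and $|1-\lambda|\le1-\operatorname{Re}\lambda/2$. Therefore $|s_\lambda|\le3$, $|s_\lambda'|\le|\lambda|$, and

$$\int|s_\lambda'|\,dt=\frac{|\lambda|}{|1+\lambda|-1}+\frac{|\lambda|}{1-|1-\lambda|}\le3\sqrt2.$$

*The uplink factor.* The shift inside $\varphi$ has modulus at most $|a|r|z\ell(z)|\le B$, whatever $\tau$ is. This factor is therefore at most $\varphi(y)e^{B|y|+B^2/2}$ in modulus.

*The downlink factor.* The point $w=z(1+2r\pm rs_\lambda(t))$ satisfies $|w/z-1|\le5r$. Hence $|w|\ge|z|/2$, and $b=\arg w$ satisfies $|b|\le\vartheta'/2$. Minimizing over $|w|$ gives

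$$\operatorname{Re}(w-\mu)^2=|w|^2\cos2b-2|w|\mu\cos b+\mu^2\ge-\mu^2\psi(\vartheta')/2.$$

Thus $|\varphi_{\mu,\sigma}(w)|\le\sigma^{-1}e^{q\psi(\vartheta')/2}$. Since $\cos2b\ge1-\nu$, we also have $|\varphi_{\mu,\sigma}(w)|\le\sigma^{-1}e^{-(1-\nu)|w|^2/(4\sigma^2)}$ whenever $|w|\ge4|\mu|/(1-\nu)$.

The integral over $t$ converges locally uniformly, so $\Psi_y$ is analytic in the strip. By the bounds above, it decays at least exponentially at both ends. Using $|z|\,d(\operatorname{Re}u)=d|z|$, we obtain

$$\int_{\mathbb R}|\Psi_y(u\pm\mathrm jv)|\,du\le Cr(1+\sqrt q)\,e^{q\psi(\vartheta')/2}\varphi(y)e^{B|y|+B^2/2}.$$

Convexity gives $\psi(\vartheta)-\psi(\vartheta')\ge\psi(2/\omega)\ge2/\omega^2$. Hence $(1+\sqrt q)e^{q\psi(\vartheta')/2}\le C\omega e^{q\psi(\vartheta)/2}$.

The sum in (9) is continuous and periodic in $\phi$. Its $k$-th Fourier coefficient is $H^{-1}\int\Psi_y(u)e^{-\mathrm jk\omega u}du$. Moving the contour to the appropriate edge of the strip gains a factor $e^{-|k|\omega v}$. Summing over $k\ne0$ gives

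$$|p_\phi(y)-\bar p(y)|\le C\omega\,e^{(q\psi(\vartheta)-\omega\vartheta)/2}\varphi(y)e^{B|y|+B^2/2}.$$

Finally, $\bar p(y)\ge\varphi(y)e^{-B|y|-B^2/2}$ and $\int\varphi(y)e^{3B|y|+3B^2/2}dy\le2e^{6B^2}$. The lemma follows. ∎

*3) All rounds together reveal almost nothing.* Clip the uplink gains at $A_T$. By Assumption 3, this changes the law of the output by $o(1)$ in total variation.

We now give the PS extra information: the gains, the update of user 1, and a separate observation $a_t^i\mathbf x_t^i+\mathbf z_t^i$ for each $i\ge2$. The $\mathbf z_t^i$ are independent with law $\mathcal{CN}(0,\sigma_u^2\mathbf I/(m-1))$, so the PS can reconstruct $\mathbf y_t$.

Given the history, estimates, decisions and gains, these observations are independent. The update of user 1 has a law that does not depend on $\phi$. After rotation and scaling, each other observation depends on $\phi$ through one real component. By (1), that component has the form in Lemma 4 with $q=Q_t^i$. By (8), $B^2=O(A_T^2/\Omega)=o(\ln T)$.

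Let $\mathbb P_\phi$ be the law of the whole interaction. Let $\bar{\mathbb P}$ be the law obtained by replacing every conditional density $p_\phi$ with $\bar p$, so that $\bar{\mathbb P}$ does not depend on $\phi$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb P_\phi\|\bar{\mathbb P})\le T^{o(1)}e^{-\omega\vartheta}\,T\,\mathbb Ee^{\psi(\vartheta)Q}=T^{o(1)}e^{-\delta\Omega\vartheta}\le T^{-\delta+o(1)}.$$

By Pinsker's inequality, the two laws are within $o(1)$ in total variation, uniformly in $\phi$.

*4) An output that ignores the phase is far from stationary.* Draw $\phi$ uniformly. Under $\bar{\mathbb P}$ the output is independent of $\phi$, so we may fix its first coordinate $x$. If $x\le0$, then $|F'(x)|=\epsilon$.

If $x>0$, then $\ln(x/z)$ is uniform on $[0,H)$, where $z$ is the left end of the cell of $x$. Hence $V=\Lambda(s)$ is within $O(H)$ in total variation of the uniform law on $[-1,1]$. Put $t=\min\{x/R,1\}$ and $\mathcal A=(1-\alpha_1)rxe^{-H}\ell(xe^{-H})$. Because $z\ell(z)$ is increasing, $\epsilon t\le\mathcal A=O(\epsilon)$. Uniformly in $x$,

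$$-F'(x)=\epsilon(1-t)+\mathcal AV+o(\epsilon).$$

When $V\ge0$, this is at least $\epsilon V-o(\epsilon)$. Therefore, for $c\in(0,1)$,

$$\Pr(|F'(x)|\ge c\epsilon)\ge\frac{1-c}2-o(1).$$

Moreover,

$$\mathbb EF'(x)^2\ge\epsilon^2\Big((1-t)^2+\frac{t^2}3-o(1)\Big)\ge\Big(\frac14-o(1)\Big)\epsilon^2.$$

Since $|F'|=O(\epsilon)$ everywhere, both bounds transfer from $\bar{\mathbb P}$ to the true laws. Each holds on average over $\phi$, and hence for some $\phi$. Using (8) and letting $\delta\to0$ proves Theorem 1. ∎

### B. Proof of Theorem 2

We return to the parameters of Section III, with $\delta$ fixed. Let $\bar F_i(\mathbf w)=\mathbb EF_i(\mathbf w+\boldsymbol\zeta)$ and $\bar F=\sum_i\alpha_i\bar F_i$. These functions are $L$-smooth and $G$-Lipschitz. Since $R/\epsilon=O(\omega)$ and $\gamma/\omega^2\to\infty$, we have $\mathbb E\|\boldsymbol\zeta\|=o(\epsilon)$. Hence

$$\sup\|\nabla\bar F-\nabla F\|=o(\epsilon),\qquad\bar F(\mathbf 0)-\inf\bar F\le\Delta+o(1).\tag{10}$$

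*1) A surrogate objective.* Define

$$\Phi(\mathbf w)=\int K(u)e^{-u}\big[\bar F(e^u\mathbf w)-\bar F(\mathbf 0)\big]du.$$

Its gradient is $\nabla\Phi(\mathbf w)=\int K(u)\nabla\bar F(e^u\mathbf w)\,du$, which is Lipschitz with constant $L\int|K|e^udu=O(1)$. The factor multiplying $K$ in $\Phi$ is $2G\|\mathbf w\|$-Lipschitz in $u$, so

$$|\Phi(\mathbf w)-\bar F(\mathbf w)+\bar F(\mathbf 0)|=O(\|\mathbf w\|/\omega).\tag{11}$$

Let $\mathcal K(u)=\mathbf 1_{u>0}-\int_{-\infty}^uK$. Integration by parts gives, for large $T$,

$$\|\nabla\Phi(\mathbf w)-\nabla\bar F(\mathbf w)\|\le L\|\mathbf w\|\int|\mathcal K(u)|e^udu\le\kappa\|\mathbf w\|.\tag{12}$$

For the last step, substitute $s=\omega u$ and use Lemma 2. Dominated convergence applies because $|\mathcal K(u)|e^u\le C\int_{|s|\ge\omega|u|}|K_0(s)|\,ds$.

*2) The records estimate $\nabla\Phi$.* Fix a user and an active round. Let $g(x)=\nabla\bar F_i(x\bar{\mathbf w}_k)$, with even and odd parts $g_+$ and $g_-$. Given $Q_t^i$, the mean of (7) multiplied by $\Pr(Q\ge q_0)$ is

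$$\int W_+(u)\,\mathbb Eg_+(e^u|\rho|)\,du+\int W_-(u)\,\mathbb E\big[\operatorname{sgn}(\rho)g_-(e^u|\rho|)\big]du.$$

The law of $\ln|\rho|$ has transform $M_+$. The same law weighted by $\operatorname{sgn}\rho$ has transform $M_-$. Convolving these measures with $W_+$ and $W_-$, respectively, gives $K$ in both cases. The display therefore equals $\int K(u)g(e^u)du$. It follows that $\mathbf d_k$ is conditionally unbiased for $\nabla\Phi(\bar{\mathbf w}_k)$.

Next, apply Plancherel's theorem on the lines $y=-1/2$ and $y=2$. Lemma 3, (6) and the inequality $J(q,\xi)\le J(q,\omega)+\frac\pi2(\xi-\omega)_+$ give, for $q\ge q_0$,

$$\int\frac{W_\pm^2}{\varpi}\,du\le C\omega^3e^{J(q,\omega)}\le C\omega^3e^{J(q_0,\omega)}.$$

By Lemma 1, each record has second moment at most $C\omega^3e^{I(q_0)+J(q_0,\omega)}\le T^{1-\delta/2+o(1)}$. Each average uses $T^{1-o(1)}$ conditionally independent records. Chebyshev's inequality and a union bound show that, with probability at least $1-T^{-\delta/2+o(1)}$,

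$$\|\mathbf d_k-\nabla\Phi(\bar{\mathbf w}_k)\|\le\delta\epsilon\quad\text{at every iteration.}\tag{13}$$

*3) Descent.* Assume (13), and note that $\|\bar{\mathbf w}_k\|\le kR/k_0$. If the algorithm never stops in step 3, then

$$\Phi(\mathbf 0)-\Phi(\bar{\mathbf w}_{k_0})\ge\sum_{k<k_0}\frac{R\epsilon}{k_0}\Big(1-\frac k{k_0}+2\delta\Big)-O\Big(\frac{R^2}{k_0}\Big)\ge(1+4\delta)\Delta-o(1),$$

because $R\epsilon=2\Delta$ and $R^2=O(\omega)$. This contradicts (10) and (11). So the algorithm stops at some $k$, and (10), (12) and (13) give

$$\|\nabla F(\bar{\mathbf w}_k)\|\le\epsilon\Big(1-\frac k{k_0}+4\delta\Big)+\frac{\kappa kR}{k_0}+o(\epsilon)=(1+4\delta+o(1))\epsilon.$$

Failure of (13) adds at most $G^2T^{-\delta/2+o(1)}=o(\mathcal E_T)$ to the expectation. Since $\epsilon^2=(1+2\delta)(1-\delta)^{-2}\mathcal E_T$, letting $\delta\to0$ slowly proves Theorem 2. ∎

## V. Conclusion

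We have determined how far the downlink estimation error of [1] can be reduced, under Gaussian fading and limited uplink gain, without changing the user protocol. With enough downlink power, the PS can remove the error floor. For a fixed RIS, no choice of server update, phases or local steps improves the resulting $1/\ln T$ rate. A large RIS improves it to order $1/\sqrt{N_e\ln T}$, but only if its phases use the downlink estimates.

These results are asymptotic, and Algorithm 1 is meant to establish the limit rather than to be practical. The constant is sharp for high-probability guarantees over all user weights. In expectation, a factor $4/(1-\alpha_{\min})$ remains between the bounds. The lower bound does not cover users that refine their gain estimates from the broadcast, for example through an embedded pilot. It shows that, under the stated assumptions, a polynomial rate requires some change to the user protocol.

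## Appendix

### A. Proof of Lemma 1

The right side of (2) is concave in $(E_n)$, and $(E_n)$ has a log-concave density. Marginals of log-concave functions are log-concave [14], so $I$ is convex. Also $I(0)=0$ and $I(q)\to\infty$ as $q\to\infty$. By (3), $I(q)\le q/c_\nu$.

Put $\omega'=(1-\delta)\Omega$, and let $q_1$ minimize $J(q,\omega')+I(q)$ over $q\ge0$. For $q>0$, the derivative of $J(\cdot,\omega')$ is $-\psi(\vartheta_q)$, where $\vartheta_q$ is the unique maximizer in the definition of $J$. This derivative tends to $-\infty$ as $q\downarrow0$. Hence $q_1>0$, and $\psi(\vartheta)$ is a subgradient of $I$ at $q_1$, where $\vartheta=\vartheta_{q_1}$.

Set $D=q_1\psi(\vartheta)-I(q_1)\ge0$. Then $\Pr(Q\ge q)\le e^{D-q\psi(\vartheta)}$ for all $q\ge0$. Integrating this tail gives $\mathbb Ee^{(1-\delta)\psi(\vartheta)Q}\le e^D/\delta$. Since $\psi((1-\delta)\vartheta)\le(1-\delta)\psi(\vartheta)$, evaluating (4) at $(1-\delta)\vartheta$ yields

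$$J(q_1,\omega')+I(q_1)=\omega'\vartheta-D\le\ln(T/\delta).$$

Take $q_0=\max\{(1-\delta)q_1,\sqrt{\ln T}\}$. The function $J$ is homogeneous of degree one and decreasing in $q$. Together with the convexity of $I$, this gives

$$J(q_0,\omega)+I(q_0)\le(1-\delta)\ln(T/\delta)+\sqrt{\ln T}/c_\nu,$$

which proves the claim for large $T$. ∎

### B. Proof of Lemma 2

We use the best band-limited approximation of a step [13]: there is a real entire function $\Upsilon$ of exponential type $1$ with $\|\Upsilon-\mathbf 1_{s>0}\|_{L^1}=\pi/2$.

Choose real Schwartz functions $\chi_0$ and $\chi_1$ with spectrum in $[-1,1]$, such that $\int\chi_0=1$ and $\chi_1(0)=1$. Let $\Upsilon_0(s)=\int_{-\infty}^s\chi_0$. The difference $\Upsilon-\Upsilon_0$ is integrable and of type at most $1$. By the Paley–Wiener theorem, its spectrum lies in $[-1,1]$, so all its derivatives are bounded.

The function $\Upsilon_0+(\Upsilon-\Upsilon_0)\chi_1(\varepsilon\,\cdot)$ differs from $\Upsilon$ by $o(1)$ in $L^1$ as $\varepsilon\to0$. Its derivative is Schwartz, has integral one, and has spectrum in $[-1-\varepsilon,1+\varepsilon]$. For small $\varepsilon$, dilating this derivative by $1+\varepsilon$ while preserving its integral gives $K_0$. ∎

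### C. Proof of Lemma 3

By conjugation and continuity, assume $\xi>0$. Write $z=y+\mathrm j\xi$ and $Z(z)=\mathbb E[|\rho|^z;\rho<0]$. Rotating the ray of integration by $\pi/4$ gives

$$|Z(z)|\le\sqrt{q/\pi}\,e^{-\pi\xi/4-q}\int_0^\infty t^ye^{-\sqrt2qt}dt\le Ce^{-\pi\xi/4-q}.\tag{14}$$

Let $\Xi(x)=\mathrm j\xi\log x-q(x-1)^2$, and define

$$D(z)=\sqrt{q/\pi}\int x^ye^{\Xi(x)}dx,$$

where the contour runs along the real axis and passes above $0$. Then $D=\mathbb E[\rho^z;\rho>0]+e^{\mathrm j\pi z}Z$, so $|M_\pm|\ge|D|-2|Z|$.

The saddle point $x_*=\frac12(1+\sqrt{1+2\mathrm j\xi/q})$ solves $x_*(x_*-1)=\mathrm j\xi/(2q)$. Since $\operatorname{Re}(x_*^2)=\operatorname{Re}x_*>0$, its argument $v$ lies in $(0,\pi/4)$, and $\operatorname{Re}x_*=1+\psi(2v)/2$. Therefore

$$\operatorname{Re}\Xi(x_*)=-\xi v+q(\operatorname{Re}x_*-1)\ge-J(q,\xi)/2.\tag{15}$$

Shift the contour to $x=x_*+t$, $t\in\mathbb R$. Along this line,

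$$\frac d{dt}\operatorname{Re}\Xi=\frac{\xi\operatorname{Im}x_*}{|x|^2}-2q(\operatorname{Re}x-1),$$

which vanishes at $t=0$. There are three ranges.

- For $t>0$, we have $|x|\ge|x_*|$, so the derivative is at most $-2qt$.
- For $-2\operatorname{Re}x_*\le t<0$, we have $|x|\le|x_*|$, so it is at least $2q|t|$.
- For $t<-2\operatorname{Re}x_*$, its second term alone is at least $q|t|$.

Hence $\operatorname{Re}\Xi(x_*+t)\le\operatorname{Re}\Xi(x_*)-qt^2/2$ for all $t$.

We also have $\Xi''(x_*)=-2q(2-1/x_*)$, and $|\Xi'''|\le Cq$ for $|t|\le1/2$. The remaining factor satisfies

$$|x/x_*|^y\le(1+|t|)^2+\big(1+|t|/|t+\operatorname{Re}x_*|\big)^{1/2}.$$

The singularity in this bound is integrable and lies at $|t|\ge1$. So the range $|t|>q^{-2/5}$ is negligible, and a Taylor expansion on the rest gives

$$D(z)=x_*^ye^{\Xi(x_*)}\big[(2-1/x_*)^{-1/2}+o(1)\big]\qquad(q\to\infty),$$

uniformly in $\xi$ and $y$. Since $|2-1/x_*|\le3$, we get $|D|\ge\frac12|x_*|^ye^{\operatorname{Re}\Xi(x_*)}$ for large $q$.

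Because $1\le|x_*|\le\sqrt2\operatorname{Re}x_*$, the equality in (15) shows that $|D|\ge e^{-\pi\xi/4}/C$. By (14), $|M_\pm|\ge|D|/2$ for large $q$. The inequality in (15) and the bound $|x_*|\le1+\xi$ complete the proof. ∎
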